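# Exchange Sizes that Connect the Efficient Set of Biobjective Matroid Problems with Few Cost Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gorski, Klamroth and Sudhoff showed that the efficient bases of a biobjective matroid problem are connected by single swaps if one objective is binary. We ask how many elements must be exchanged at once if this objective takes $q$ distinct values in $\{0,\dots,\beta\}$. For $q\le3$, single swaps suffice on every matroid, however large the values are, although non-supported efficient bases may occur. For $q=4$, it can be necessary to exchange a quarter of a basis, namely about $\sqrt\beta$ elements. For $q=8$, exchanges of size $\Omega(\beta^{2/3})$ can be necessary. On the other hand, for every fixed $q$, exchanges of size $O(\beta^{1-\varepsilon})$ suffice on every matroid, where $\varepsilon=\varepsilon(q)>0$. Thus the required size is polynomial but sublinear in $\beta$, whereas the distance of an efficient basis from the supported ones can be linear.

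## 1 Introduction

Neighborhood search can generate the efficient set of a multiobjective combinatorial problem when this set is connected. For matroids, the supported efficient bases are always connected by single swaps, see Ehrgott [3]. The full efficient set need not be. Counterexamples were given by Ehrgott and Klamroth [4] for spanning trees and by Gorski et al. [9] for knapsack problems, among others. Connectedness with respect to larger neighborhoods has been studied experimentally, for example by Paquete and Stützle [14] and Verel et al. [18].

Positive results are known for small coefficients. Building on Gabow and Tarjan [8], Gorski, Klamroth and Sudhoff [10] proved connectedness for all matroids with one arbitrary and one binary objective. Fukuda et al. [7] extended the underlying convexity to M$^\natural$-convex functions. Seipp [16] treated spanning trees with all coefficients in $\{0,1,2\}$. These results rest on the absence of non-supported efficient solutions. That property already fails for three non-equidistant values, see Tavassoli Kejani et al. [17]. For a second objective with coefficients in $\{0,\dots,\beta\}$, the experiments in [10] found a few non-connected instances, all with $\beta\ge8$. They do not indicate how far apart the components can lie.

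A related line of research bounds the distance between constrained and unconstrained optima. It goes back to Cook et al. [2] for integer programs. For matroids, Eisenbrand et al. [5] considered bases of a prescribed small-integer weight, and Liu et al. [12] considered minimum cost bases avoiding finitely many label sums. Connectedness is a different matter, since a path may pass through any efficient bases. Example 3.2 shows that a bound on the distance to the supported bases cannot be sublinear in $\beta$.

**Contribution.** Let $\rho_q(\beta)$ be the smallest exchange size that connects the efficient set of every biobjective matroid problem whose second objective takes at most $q$ values in $\{0,\dots,\beta\}$. We prove

$$\rho_3(\beta)=1,\qquad \rho_4(\beta)\ge\lfloor\sqrt{\beta+2}\rfloor-2,\qquad \rho_8(\beta)=\Omega(\beta^{2/3}),\qquad \rho_q(\beta)=O_q\big(\beta^{1-\varepsilon(q)}\big).$$

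The first result extends the connectedness theorem of [10] from two values to three. The second shows that this is best possible, even if exchanges of any constant size are allowed. The lower bounds hold for graphic matroids. We do not determine the exact exponent for $q\ge4$.

**Organization of the paper.** Sections 2 and 3 collect preliminaries and define the problem. Section 4 reduces it to a convex function of the color counts. The upper bounds are proven in Section 5 and the lower bounds in Section 6. Section 7 lists open questions.

## 2 Matroid and Multiobjective Preliminaries

### 2.1 Matroids

Let $\mathcal M$ be a matroid of rank $m$ on a finite set $E$, with rank function $\operatorname{rk}$. The distance of two bases is $d(B,B')=|B\setminus B'|$, and bases at distance one are *adjacent*. The *base polytope* $P$ is the convex hull of the incidence vectors $\chi_B$. We write $[q]=\{1,\dots,q\}$ and $x(I)=\sum_{i\in I}x_i$. The following facts are standard, see [1, 6].

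- **(P1)** For bases $B,B'$ and $e\in B\setminus B'$, there is $f\in B'\setminus B$ such that $B-e+f$ and $B'+e-f$ are bases.
- **(P2)** Every face of $P$ is the base polytope of a matroid on $E$, and the edges of $P$ join adjacent bases.
- **(P3)** For a partition $E_1,\dots,E_q$ of $E$, the image of $P$ under $z\mapsto(z(E_i))_{i\in[q]}$ is described by $x([q])=m$ and $x(I)\le\operatorname{rk}(\bigcup_{i\in I}E_i)$ for $I\subseteq[q]$.

### 2.2 Multiobjective Optimization

Let $c,b:E\to\mathbb R$ be extended additively to sets. A basis $B'$ *dominates* $B$ if $c(B')\le c(B)$ and $b(B')\le b(B)$, with at least one strict inequality. A basis is *efficient* if no basis dominates it. It is *supported* if it minimizes $c_\lambda=c+\lambda b$ for some $\lambda>0$. Any two supported bases are joined by a path of adjacent supported bases [3].

## 3 Problem Formulation and Notation

We consider the minimization of $(c(B),b(B))$ over the bases of $\mathcal M$. The function $c$ is arbitrary, and $b$ takes its values among integers $0\le a_1<\dots<a_q\le\beta$. The elements of $E_i=\{e:b(e)=a_i\}$ have *color* $i$. Color classes may be empty.

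**Definition 3.1.** The *exchange radius* of an instance is the smallest $k\ge1$ such that any two efficient bases are joined by a sequence of efficient bases with consecutive distances at most $k$. Its supremum over all instances with at most $q$ values in $\{0,\dots,\beta\}$ is denoted by $\rho_q(\beta)$.

Clearly $\rho_q(\beta)$ is non-decreasing in $q$ and $\beta$. Our examples use the graphic matroid of a path whose edges are replaced by *bundles* of parallel edges. A basis selects one edge from each bundle.

**Example 3.2.** Let $\beta\ge2$. Take $\beta$ bundles with cost vectors $(c,b)=(2\beta,0),(0,\beta)$ and $\beta-1$ bundles with cost vectors $(1,0),(0,1)$. Suppose a basis has $j$ edges with $b=\beta$ and $i$ edges with $b=1$. Then $b(B)=j\beta+i$, and $c(B)$ is a constant minus $2j\beta+i$. Hence all bases are efficient and the exchange radius is $1$.

The supported bases are those with $i=0$ or $j=\beta$. The basis with $(i,j)=(\beta-1,0)$ has distance at least $\beta-1$ from all of them. It also has distance $\beta$ from every basis with the next larger value of $b$.

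## 4 Reduction to Color Counts

### 4.1 Generic Costs

Call an instance *generic* if the numbers $c(e)$ are linearly independent over $\mathbb Q$. Distinct bases then have distinct costs.

Let $T$ be a non-supported efficient basis of a generic instance. Its outcome lies above an edge of the convex hull of all outcomes. So there are $\lambda=\lambda(T)>0$ and minimizers $B_0,B_1$ of $c_\lambda$ with $b(B_0)<b(T)<b(B_1)$.

Any two rational vectors $w,w'$ orthogonal to $c_\lambda$ are parallel, because $(b\cdot w')w-(b\cdot w)w'$ is rational and orthogonal to $c$. Hence $B_0$ and $B_1$ are the only minimizers of $c_\lambda$, and they are adjacent by (P2). Since $c(T)<c(B_0)$, we obtain

$$0<b(T)-b(B_0)<\beta,\qquad 0<c_\lambda(T)-c_\lambda(B_0)<\lambda\beta. \tag{1}$$

**Lemma 4.1.** *Fix $\mathcal M$, $b$ and $k\ge1$. Suppose that for every generic $c$ and every non-supported efficient basis $T$ there is an efficient basis $B\ne T$ with $d(B,T)\le k$ and $c_{\lambda(T)}(B)\le c_{\lambda(T)}(T)$. Then the exchange radius is at most $k$ for every $c$.*

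*Proof.* First let $c$ be generic, and put
$$\operatorname{gap}(B)=\inf_{\mu>0}\big(c_\mu(B)-\min_{B'}c_\mu(B')\big).$$
Comparing $T$ with the convex combination of $B_0$ and $B_1$ that has the same $b$-value shows that $\operatorname{gap}(T)=c_\lambda(T)-c_\lambda(B_0)$.

We claim that $\operatorname{gap}(B)<\operatorname{gap}(T)$. This is clear if $c_\lambda(B)<c_\lambda(T)$. Otherwise $\chi_B-\chi_T=\pm(\chi_{B_1}-\chi_{B_0})$, so $b(B)>b(B_1)$ or $b(B)<b(B_0)$. In the first case, slightly decreasing $\lambda$ keeps $B_1$ optimal and decreases $c_\lambda(B)-c_\lambda(B_1)$. In the second case, increase $\lambda$ and use $B_0$. This proves the claim. Repeated steps therefore lead from $T$ to a supported basis, and the supported bases are connected.

Now let $c$ be arbitrary and $T$ efficient. Choose a generic $c'=c+\delta b-\delta^2\chi_T+\xi$, where $\delta>0$ is small and $\|\xi\|_1<\delta^3$. Every dominance relation for $(c,b)$ persists for $(c',b)$, so every efficient basis for $c'$ is efficient for $c$. Moreover, $T$ is efficient for $c'$. Indeed, a basis $B\ne T$ with $b(B)\le b(T)$ has $c(B)>c(T)$ or the same outcome as $T$, and $c'(B)>c'(T)$ in both cases.

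By the generic case, $T$ is joined by steps of size at most $k$ to an efficient basis with minimum $b$-value. All such bases are supported, which completes the proof. ∎

### 4.2 The Exchange Inequality

Let the instance be generic. For $z\in\mathbb R^E$ put $X(z)=(z(E_i))_{i\in[q]}$. For $x\in\mathbb R^q$ put
$$g(x)=\min\{c\cdot z: z\in P,\ X(z)=x\},\qquad b(x)=\sum_i a_ix_i,\qquad g_\lambda=g+\lambda b,$$
with $g(x)=\infty$ if there is no such $z$. The function $g$ is convex. A *root* is a difference $\mathbf e_j-\mathbf e_i$ of two distinct unit vectors.

For $p\in\mathbb R^q$, let $F_p$ be the face of $P$ on which $c\cdot z-p\cdot X(z)$ is minimal. We call $C_p=X(F_p)$ a *cell*. By linear programming duality, the cells cover the domain of $g$, and $g$ is affine on each cell. For $x\in C_p$, the minimizers defining $g(x)$ are the points of $F_p$ above $x$. By (P2) and (P3), each cell is described by $x([q])=m$ and inequalities $x(I)\le n_I$ with integers $n_I$.

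**Lemma 4.2.**

*(a) The map $X$ is injective on each $F_p$. If $x$ is integral and $g(x)<\infty$, the unique minimizer defining $g(x)$ is a basis $B(x)$.*

*(b) For two such vectors, $d(B(x),B(y))\le\frac{q-1}2\|x-y\|_1$.*

*(c) If $x$ is integral, $r$ is a root, and $g$ is finite at $x+\delta r$ for some $0<\delta<1$, then $x$ and $x+r$ lie in a common cell.*

*Proof.* By (P2), the linear space parallel to $F_p$ has a basis of vectors $\chi_f-\chi_e$. Their images under $X$ are linearly independent. Otherwise this space would contain a rational $w\neq0$ with $X(w)=0$, and hence with $c\cdot w=p\cdot X(w)=0$. So $X$ is injective on $F_p$, and the images are roots that form a forest on $[q]$.

Each coefficient of a vector $w$ in this basis equals $X(w)(I)$ for a component $I$ obtained by deleting one forest edge. Thus $w$ is integral if $X(w)$ is, which gives (a). It also follows that $\|w\|_1\le(q-1)\|X(w)\|_1$. Summing this over the cells met by the segment from $x$ to $y$ gives (b).

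Finally, $r(I)\in\{0,\pm1\}$ for all $I$. So a cell containing $x+\delta r$ contains $x$ and $x+r$. ∎

We apply the terms "dominates" and "efficient" to integral vectors $x$ through the outcome $(g(x),b(x))$. The efficient bases are exactly the bases $B(x)$ with $x$ efficient.

Write $u\sqsubseteq v$ if $u(I)\cdot(v-u)(I)\ge0$ for all $I\subseteq[q]$. The next lemma is a variant of the exchange property of M-convex functions, see Murota [13]. We prove it in the form that we need.

**Lemma 4.3.** *If $g(x),g(y)<\infty$ and $u\sqsubseteq y-x$, then*
$$g(x+u)+g(y-u)\le g(x)+g(y). \tag{2}$$

*Proof.* Put $u'=y-x-u$ and $\varphi(t,t')=g(x+tu+t'u')$ for $(t,t')\in[0,1]^2$. Each number $(x+tu+t'u')(I)$ lies between $x(I)$ and $y(I)$, so $\varphi$ is finite by (P3).

Consider the lines $(x+tu+t'u')(I)\in\mathbb Z$, for those $I$ with $(u(I),u'(I))\ne0$. They cut the square into polygons on which $\varphi$ is affine. Each line has the non-negative normal $(|u(I)|,|u'(I)|)$. When it is crossed in the direction of increasing $t'$, continuity and convexity force the gradient to jump by a non-negative multiple of this normal.

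Hence $\partial\varphi/\partial t$ is non-decreasing in $t'$ for almost every $t$. Integrating over $t$ gives $\varphi(1,0)-\varphi(0,0)\le\varphi(1,1)-\varphi(0,1)$, which is (2). ∎

Inequality (2) also holds for $g_\lambda$. In particular,
$$x^*\text{ minimizes }g_\lambda\ \text{ and }\ u\sqsubseteq x^*-x\quad\Longrightarrow\quad g_\lambda(x+u)\le g_\lambda(x). \tag{3}$$

## 5 Connectedness of the Efficient Set

Throughout this section the instance is generic and $T$ is a non-supported efficient basis. We put $\lambda=\lambda(T)$, $t=X(\chi_T)$ and $x_i=X(\chi_{B_i})$ for $i=0,1$.

### 5.1 Three Cost Values

**Theorem 5.1.** *If $b$ takes at most three distinct values, then the efficient set is connected by single swaps.*

*Proof.* We verify the hypothesis of Lemma 4.1 for $q=3$ and $k=1$. Let $x^*$ be the point on the segment from $x_0$ to $x_1$ with $b(x^*)=b(t)$. It minimizes $g_\lambda$ and differs from $t$. Since $b(x^*-t)=0$, we have $x^*-t=\alpha u+\alpha'v$ with $\alpha,\alpha'>0$, where
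$$(u,v)=(\mathbf e_2-\mathbf e_1,\ \mathbf e_2-\mathbf e_3)\qquad\text{or}\qquad(u,v)=(\mathbf e_3-\mathbf e_2,\ \mathbf e_1-\mathbf e_2).$$
Put $w=u-v$. In both cases $b(w)>b(u)>0>b(v)$, and the six roots in cyclic order are
$$u,\ v,\ -w,\ -u,\ -v,\ w.$$
Every integral vector with coordinate sum zero is a non-negative integer combination of two consecutive roots. We say that it *contains* the roots with a positive coefficient. If it contains $r$, then $r$ is below it in the relation $\sqsubseteq$.

For $r\in\{u,v\}$, applying (3) to a small multiple of $r$ and then Lemma 4.2(c) gives $g_\lambda(t+r)\le g_\lambda(t)$. Suppose that $y$ dominates $t+r$. We make two observations.

(i) *The vector $y-t$ does not contain $r$.* Otherwise (2) gives $g(y-r)-g(t)\le g(y)-g(t+r)$, so $y-r$ dominates $t$.

(ii) *The vector $y-t$ is not in the cone spanned by $-u$ and $-v$.* Otherwise $t-y\sqsubseteq x^*-y$, and (3) gives $g_\lambda(y)\ge g_\lambda(t)\ge g_\lambda(t+r)$. This contradicts dominance.

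We first show that $t+u$ is efficient. Suppose that $y$ dominates it. Then $g(y)\le g(t+u)<g(t)$. As $t$ is efficient, $0<b(y-t)\le b(u)$. Both neighbors of $w$ have positive $b$-value and $b(w)>b(u)$, so $y-t$ does not contain $w$. By (i), it does not contain $u$. Having positive $b$-value, it therefore lies in the cone of $-u$ and $-v$, contrary to (ii).

If $B(t+u)$ is adjacent to $T$, we are done. Otherwise, by Lemma 4.2, the two bases have distance two and lie in a common face $F_p$. Applying (P1) in this face yields bases $T',T''$ of $F_p$, both adjacent to $T$, with
$$\chi_{T'}+\chi_{T''}=\chi_T+\chi_{B(t+u)}.$$
Their color counts differ from $t$ by two roots with sum $u$, and these must be $v$ and $w$. Hence $B(t+v)$ is adjacent to $T$, and
$$g(t+w)-g(t)=g(t+u)-g(t+v). \tag{4}$$

It remains to show that $t+v$ is efficient. Suppose that $y$ dominates it. Then $b(y-t)<0$, so (i) and (ii) imply that $y-t$ contains $-w$. By (2), convexity and (4),
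$$g(y+w)-g(y)\le g(t)-g(t-w)\le g(t+w)-g(t)=g(t+u)-g(t+v).$$
Thus $y+w$ dominates $t+u$, a contradiction. ∎

### 5.2 A Bounded Number of Cost Values

Now fix any $q$. We will follow the efficient bases along an arithmetic progression of bounds on $b$. Its difference $s$ must be realizable within the difference of any two distant efficient bases with similar $b$-values.

We use conformal decompositions in the sense of Graver [11]. Let $\mathcal Z=\{v\in\mathbb Z^q:v([q])=0\}$. Prescribing a weak sign for every $v(I)$ defines a pointed rational cone. By Gordan's lemma, the points of $\mathcal Z$ in each such cone are generated by finitely many non-zero vectors. Let $\mathcal G$ be the union of these generating sets.

Every $v\in\mathcal Z$ then has a *decomposition* $v=\sum_\gamma\alpha_\gamma\gamma$, with positive integers $\alpha_\gamma$ and distinct $\gamma\in\mathcal G$ from one cone. It satisfies $\sum\alpha'_\gamma\gamma\sqsubseteq v$ whenever $0\le\alpha'\le\alpha$. Fix an integer $N=N(q)\ge2$ that bounds $|\mathcal G|$ and all norms $\|\gamma\|_1$, and put $C=N^2+2$. Note that $|b(\gamma)|\le N\beta$.

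Call $v\in\mathcal Z$ *reduced* if there is no non-zero $\kappa\in\mathcal Z$ with $\kappa\sqsubseteq v$ and $b(\kappa)=0$. The difference $y-x$ of two efficient vectors is reduced. Otherwise efficiency and genericity give $g(x+\kappa)>g(x)$ and $g(y-\kappa)>g(y)$, contrary to (2).

**Lemma 5.2.** *There are $\varepsilon>0$ and $\beta_0$, depending only on $q$, such that the following holds for $\beta\ge\beta_0$ and $R=\beta^{1-\varepsilon}$. For all $a_1,\dots,a_q$ there is an integer $s\ge1$ such that every reduced $v$ with $\|v\|_1\ge R$ and $|b(v)|\le Cs\beta$ admits a vector $u\in2\mathcal Z$ with*
$$u\sqsubseteq v,\qquad |b(u)|=s,\qquad \|u\|_1\le R.$$

*Proof.* Put
$$\Delta=\beta^\varepsilon,\qquad L=\Big\lfloor\frac R{10N^3}\Big\rfloor,\qquad H=\Big(\frac{N\beta}L\Big)^{N^2},\qquad Q=4CN^2H\Delta.$$

*Choice of $s$.* Let $A_1<A_2<\cdots$ be the positive numbers of the form $|b(\gamma)|$ with $\gamma\in\mathcal G$. Let $i\ge0$ be the first index for which $A_{i+1}$ does not exist or exceeds $QA_1\cdots A_i$. Put $\mu=A_1\cdots A_i$. By induction $\mu\le Q^{2^N}$, and every $A_j\le Q\mu$ divides $\mu$.

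Call a pair $(A,A')$ of these numbers *long* if the order of $A$ modulo $A'$ is at least $L$. There are at most $N^2$ long pairs. In the product of the groups $\mathbb Z/A'\mathbb Z$ over all long pairs, the product $Y$ of the sets $\{0,A,\dots,(L-1)A\}$ has density at least $1/H$. Hence two of the translates $Y+n\mu(1,\dots,1)$ with $0\le n\le\lfloor H\rfloor$ intersect. This gives an integer $1\le\tau\le H$ such that, for every long pair,
$$\tau\mu\equiv\pm jA\pmod{A'}\qquad\text{for some }0\le j<L. \tag{5}$$
Set $s=2\tau\mu$. Since $H=O_q(\Delta^{N^2})$, we have $s=O_q(\Delta^K)$ for a constant $K=K(q)$. Choose $\varepsilon=1/(K+2)$. Then $s\le L$ for all large $\beta$.

*Construction of $u$.* Let $\alpha\gamma$ be a term with largest coefficient in a decomposition of $v$. Then $\alpha\ge R/N^2\ge10NL$. As $v$ is reduced, $b(\gamma)\neq0$. Replacing $b$ by $-b$ if necessary, we may assume that $A=b(\gamma)>0$.

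If $\alpha A\le2Cs\beta$, then $A\le2CN^2s\Delta\le Q\mu$. So $2A$ divides $s$, and $u=(s/A)\gamma$ has the required properties.

Otherwise $\alpha A>2|b(v)|$. Then some term $\alpha'\gamma'$ has $A'=-b(\gamma')>0$ and
$$\alpha'A'\ge\frac{\alpha A}{2N}. \tag{6}$$
Since $\alpha'\le\alpha$, this implies $A\le2NA'$. Let $D=\gcd(A,A')$. The vector $(A'/D)\gamma+(A/D)\gamma'$ is non-zero and has $b$-value zero. As $v$ is reduced, $A'/D>\alpha$ or $A/D>\alpha'$. By (6), both cases give $A'/D>\alpha/(2N)>L$. So the pair $(A,A')$ is long.

By (5), there are integers $0\le j<L$ and $j'$ with $jA-j'A'=\pm s/2$. We have $j'\ge0$ because $s\le L<A'$. Also $j'A'\le2LA$. This gives $2j'\le\alpha'$ by (6), as well as $j'\le4NL$. Hence $u=2j\gamma+2j'\gamma'$ satisfies $u\sqsubseteq v$, $|b(u)|=s$ and $\|u\|_1\le10N^2L\le R$. ∎

**Theorem 5.3.** *For every $q$ there is $\varepsilon>0$ such that $\rho_q(\beta)=O_q(\beta^{1-\varepsilon})$.*

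*Proof.* By monotonicity we may assume that $\beta\ge\beta_0$. Take $R$ and $s$ from Lemma 5.2. By Lemmas 4.1 and 4.2(b), it suffices to find an efficient $y\ne t$ with $\|y-t\|_1\le R$ and $g_\lambda(y)\le g_\lambda(t)$. Suppose that there is none.

*Step 1: a descending move.* We have $\|x_0-t\|_1>R$. By (1), Lemma 5.2 applies to $x_0-t$. Together with (3), it yields $\sigma\in\{s,-s\}$ such that the set
$$U=\{u\in2\mathcal Z:\ b(u)=\sigma,\ \|u\|_1\le R\}$$
contains a vector $u$ with $g_\lambda(t+u)\le g_\lambda(t)$. Let $u_0$ minimize $g(t+u)$ over $U$, and put $\theta=g(t+u_0)-g(t)$. Then $\theta+\lambda\sigma\le0$, and
$$g(t+u)-g(t)\ge\theta\quad(u\in U),\qquad g(t+u)-g(t)>-\theta\quad(u\in-U). \tag{7}$$
To see the second inequality, note that $t+(u+u_0)/2$ is integral and has the same $b$-value as $t$. Convexity and efficiency give $g(t+u)+g(t+u_0)\ge2g(t)$. By genericity, equality would imply $\chi_{B(t+u)}+\chi_{B(t+u_0)}=2\chi_T$, which is impossible.

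*Step 2: the progression.* For $j\ge0$ put
$$\ell_j=b(t)+j\sigma,\qquad f_j=\min\{g(y):y\text{ integral},\ b(y)\le\ell_j\},\qquad \eta_j=f_j-j\theta.$$
If $f_j$ is finite, it is attained at an efficient vector $y_j$. We have $\eta_0=g(t)$ and $\eta_1\le\eta_0$. Equality would make $t+u_0$ efficient, which we have excluded. So $\eta_1<\eta_0$.

Let $J=(N^2+1)\beta$. We show by induction that $\eta_0>\eta_1>\dots>\eta_{J+1}$. Suppose this holds up to index $j$, where $1\le j\le J$. Since $\theta+\lambda\sigma\le0$, the numbers
$$\Phi_i=f_i+\lambda\ell_i=g_\lambda(y_i)+\lambda(\ell_i-b(y_i))$$
are strictly decreasing for $0\le i\le j$. By (1),
$$\Phi_j<g_\lambda(t)<g_\lambda(x_0)+\lambda\beta\le g_\lambda(y_j)+\lambda\beta.$$
It follows that $g_\lambda(y_j)<g_\lambda(t)$ and
$$0\le\ell_j-b(y_j)<\beta. \tag{8}$$
Hence $\|y_j-t\|_1>R$ and $|b(y_j-t)|\le Cs\beta$. Lemma 5.2 gives $u\in U\cup(-U)$ with $u\sqsubseteq y_j-t$. By (2),
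$$g(y_j-u)\le f_j-\big(g(t+u)-g(t)\big).$$
If $u\in U$, then $b(y_j-u)\le\ell_{j-1}$, and (7) gives $\eta_{j-1}\le\eta_j$, a contradiction. So $u\in-U$. Then $b(y_j-u)\le\ell_{j+1}$, and (7) gives $\eta_{j+1}<\eta_j$.

*Step 3: the contradiction.* By (1) and (8), the number $b(y_J-x_0)$ has the sign of $\sigma$ and absolute value at least $Js-\beta\ge N^2s\beta$. So a decomposition of $y_J-x_0$ has a term $\alpha\gamma$ such that $b(\gamma)$ has the sign of $\sigma$ and $\alpha\ge s$.

Put $A=|b(\gamma)|$, so that $1\le A\le J$ and $b(s\gamma)=A\sigma$. By (3), $g_\lambda(y_J-s\gamma)\le g_\lambda(y_J)$. Moreover,
$$\ell_{J-A}-b(y_J-s\gamma)=\ell_J-b(y_J)\ge0.$$
Therefore $\Phi_{J-A}\le\Phi_J$, contrary to Step 2. ∎

## 6 Instances with Isolated Efficient Bases

Both constructions prescribe $b$ and an integer *penalty* $\pi:E\to\mathbb Z$, and set
$$c(e)=\Lambda(\beta-b(e))+\pi(e)+\Lambda'.$$
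Here $\Lambda$ is an integer exceeding every difference $\pi(B)-\pi(B')$ between bases, and the integer $\Lambda'$ makes $c$ non-negative. A smaller $b$-value then always means a larger $c$-value. Thus *a basis is efficient if and only if it has minimum penalty among the bases with the same $b$-value.*

We specify each bundle by the $b$-values of its edges. In both constructions we exhibit an efficient basis $T$ such that all other bases at distance less than $k$ are dominated. Since other efficient bases exist, the exchange radius is at least $k$.

### 6.1 Four Cost Values

**Theorem 6.1.** *For every $k\ge1$ there is an instance on a graphic matroid of rank $4k$ with exchange radius at least $k$ in which $b$ takes four values, all at most $\beta=(k+2)^2-2$.*

*Proof.* Let $h=k+4$, so that $\beta=kh+2$. Take $2k$ bundles $\{0,1,h\}$, $k$ bundles $\{0,\beta\}$ and $k$ bundles $\{1,\beta\}$. Edges of value $h$ have penalty $1$, and all others have penalty $0$.

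A basis has *type* $(i,j,s)$ if it has $i$ edges of value $h$, $j$ edges of value $\beta$ and $k+s$ edges of value $1$. Its penalty is $i$, and its $b$-value is $k+ih+j\beta+s$. We always have
$$-j\le s\le2k-i.$$
For $0\le i\le2k$ and $0\le j\le k$, every $s$ in this range occurs.

Let $T$ be the unique basis of type $(2k,0,0)$. A basis with the same $b$-value satisfies $ih+j\beta+s=2kh$. For $j=0$ this forces $i=2k$ and $s=0$. For $j\ge2$ the left side is at least $2\beta-2>2kh$. For $j=1$ we get $s=(k-i)h-2$, which is less than $-1$ if $i\ge k$ and greater than $2k-i$ if $i<k$. So no other basis has the $b$-value of $T$, and $T$ is efficient.

Let $B\ne T$ have type $(i,j,s)$ and $d(B,T)<k$. Then $i\ge k+1$ and $j\le k-1$.

- If $s>-j$, then the type $(i-k,\,j+1,\,s-2)$ occurs.
- If $s=-j$, then $i-j\le2k-1$ because $B\neq T$. Hence $k+2-j\le2k-(i-k-1)$, and the type $(i-k-1,\,j+1,\,k+2-j)$ occurs.

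In both cases the new type has the same $b$-value and a smaller penalty. So $B$ is dominated. ∎

**Corollary 6.2.** *The exchange radius is bounded in terms of the number $q$ of values alone if and only if $q\le3$.*

### 6.2 Eight Cost Values

The next construction places $T$ at a gap of two numerical semigroups at once. We use Sylvester's theorem, see [15]: if $S$ is generated by coprime integers $A,A'\geq 2$ and $F=AA'-A-A'$, then exactly one of $j$ and $F-j$ lies in $S$, for every integer $j$.

**Theorem 6.3.** *We have $\rho_8(\beta)=\Omega(\beta^{2/3})$, already for graphic matroids.*

*Proof.* For $n\ge2$ put
$$h=3n+2,\quad W=2h+3,\quad k=n(h+2),\quad L=2k+4W,\quad V=LW/2+1.$$
Let $S$ be the semigroup generated by $h+2$ and $h+3$. Put
$$F_1=(h+2)(h+3)-(2h+5),\qquad F_2=(2n+1)h+3n+1,$$
$$d_1=L(W-h)-F_1,\qquad d_2=LW-F_2.$$
Then $0<d_1<d_2<LW<2V$. The bundles are as follows.

| Bundles | Number | $b$-values | Penalties |
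|---|---|---|---|
| main | $L$ | $0,\ h,\ W-1,\ W$ | $L+2,\ 1,\ 0,\ 0$ |
| switch | $1$ | $0,\ d_1,\ d_2$ | $0,\ -(L+1),\ -L(L+2)-1$ |
| heavy | $2$ | $0,\ 2V$ | $0,\ -2K$ |
| heavy | $k$ | $0,\ 3V$ | $0,\ -3K$ |

The integer $K$ exceeds every difference in total penalty that the main and switch bundles can produce. There are eight values, the largest being $3V=\Theta(n^3)$, and $k=\Theta(n^2)$. By monotonicity, it suffices to show that the exchange radius is at least $k$.

*Main sums.* A *main sum* is the total $b$-value of a choice of one edge from each main bundle. We need three facts.

(A) Every integer in $[W^2,LW]$ is a main sum. Indeed, the values $0,W-1,W$ give the intervals $[i(W-1),iW]$ for $i\le L$, and these leave no gaps once $i\ge W-1$.

(B) The main sums that avoid the value $0$ are the numbers $Lh+j$, where $j$ is a sum of at most $L$ generators of $S$.

(C) Every main sum has the form $ih+e$ with $0\le e\le3\lfloor i/2\rfloor$, since the non-zero values are $h$, $2h+2$ and $2h+3$. Conversely, $ih+e$ is a main sum if $i\le L$ and $2\le e\le3\lfloor i/2\rfloor$. To see this, write $e$ as a sum of at most $\lfloor i/2\rfloor$ terms from $\{2,3\}$.

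*An efficient basis.* Let $T$ choose $W$ in all main bundles and $0$ elsewhere. Then $b(T)=LW$ and $\pi(T)=0$. Another basis with this $b$-value has no edge of value $2V$ or $3V$, so it uses $d_1$ or $d_2$.

If it uses $d_1$, its main sum is $Lh+F_1$. As $F_1\notin S$, fact (B) shows that it has a main edge of value $0$. Its penalty is therefore positive.

If it uses $d_2$, its main sum is $F_2$. Since $3n+1<h$, an equation $F_2=ih+e$ with $e\ge0$ implies $i\le2n+1$ and $e\ge3n+1>3\lfloor i/2\rfloor$. This contradicts (C). Hence $T$ is efficient.

*Nearby bases.* Let $B\ne T$ and $d(B,T)<k$. Write $b(B)=M+D+tV$, where $M$ is the main sum, $D$ is the switch value and $tV$ is the heavy total. Then $M>(L-k)W$ and $t\le3(k-1)$. In each of three cases we find a basis with the same $b$-value and a smaller penalty.

*Case 1: $t>0$ or $D>0$.* Recall that $(L/2-k)W=2W^2$. If $t>0$, then
$$b(B)-(t+1)V\ge M-V\ge2W^2-1\ge W^2.$$
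If $t=0$, then $D\ge d_1\ge LW/2-F_1$, and so
$$b(B)-2V\ge2W^2-F_1-2\ge W^2.$$
Let $t'$ be the largest integer with $b(B)-t'V\ge W^2$. Then $t'\ge\max\{t+1,2\}$. Also $t'\le t+3\le3k$, because $M+D<4V$. So $t'V$ is a possible heavy total. The remainder $b(B)-t'V$ is less than $W^2+V\le LW$, and hence is a main sum by (A). With switch value $0$ we obtain the desired basis, by the choice of $K$.

*Case 2: $t=D=0$, and $B$ has a main edge of value $a\in\{0,h\}$.* The basis $B$ has more than $L-k\ge W$ edges of value $W$. Change $W-a$ of them to $W-1$, and change the edge of value $a$ to $W$. This preserves $b$ and lowers the penalty.

*Case 3: $t=D=0$, and all main edges of $B$ have value $W-1$ or $W$.* Then $\pi(B)=0$ and $b(B)=LW-j$ with $1\le j<k$.

If $j\notin S$, then $F_1-j\in S$ by Sylvester's theorem, and it is a sum of fewer than $h+3\le L$ generators. By (B), we can combine $d_1$ with the main sum $Lh+F_1-j$ without using a main edge of value $0$. The penalty is at most $L-(L+1)<0$.

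If $j\in S$, then $j=ih+e$ with $2i\le e\le3i$ and $1\le i\le n-1$. Hence $F_2-j=(2n+1-i)h+e'$, where
$$4\le e'=3n+1-e\le3n+1-2i\le3\big(n-\lfloor i/2\rfloor\big)=3\Big\lfloor\frac{2n+1-i}2\Big\rfloor.$$
By (C), $F_2-j$ is a main sum. Combining it with $d_2$ gives a negative penalty. ∎

## 7 Conclusions

Single swaps connect the efficient bases of every matroid as long as one objective takes at most three values. A fourth value can isolate an efficient basis at a distance proportional to the rank. In terms of the largest coefficient, the worst-case exchange radius for each fixed $q\ge8$ lies between $\Omega(\beta^{2/3})$ and $O(\beta^{1-\varepsilon(q)})$.

The gap between these exponents remains open, and our $\varepsilon(q)$ decreases very rapidly with $q$. In particular, we do not know whether the radius is $o(\beta)$ when the number of values is unrestricted. It would also be interesting to determine its growth on uniform matroids, the class used for the connectedness experiments in [10].

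## References

1. R. A. Brualdi. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.* 1 (1969), 161–167.
2. W. Cook, A. M. H. Gerards, A. Schrijver, É. Tardos. Sensitivity theorems in integer linear programming. *Math. Program.* 34 (1986), 251–264.
3. M. Ehrgott. On matroids with multiple objectives. *Optimization* 38 (1996), 73–84.
4. M. Ehrgott, K. Klamroth. Connectedness of efficient solutions in multiple criteria combinatorial optimization. *European J. Oper. Res.* 97 (1997), 159–166.
5. F. Eisenbrand, L. Rohwedder, K. Węgrzycki. Sensitivity, proximity and FPT algorithms for exact matroid problems. arXiv:2404.03747.
6. S. Fujishige. *Submodular Functions and Optimization*, 2nd ed. Elsevier, 2005.
7. E. H. Fukuda, S. Iwata, I. Nakagawa. Biobjective optimization with M-convex functions. arXiv:2507.23423.
8. H. N. Gabow, R. E. Tarjan. Efficient algorithms for a family of matroid intersection problems. *J. Algorithms* 5 (1984), 80–131.
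9. J. Gorski, K. Klamroth, S. Ruzika. Connectedness of efficient solutions in multiple objective combinatorial optimization. *J. Optim. Theory Appl.* 150 (2011), 475–497.
10. J. Gorski, K. Klamroth, J. Sudhoff. Biobjective optimization problems on matroids with binary costs. arXiv:2108.00709.
11. J. E. Graver. On the foundations of linear and integer linear programming I. *Math. Program.* 9 (1975), 207–226.
12. S. Liu, T. Oki, C. Xu. Proximity theorem and FPT algorithm for minimum group-labeled matroid bases. arXiv:2610.32798.
13. K. Murota. *Discrete Convex Analysis*. SIAM, 2003.
14. L. Paquete, T. Stützle. Clusters of non-dominated solutions in multiobjective combinatorial optimization: an experimental analysis. In *Multiobjective Programming and Goal Programming*, Springer, 2009.
15. J. L. Ramírez Alfonsín. *The Diophantine Frobenius Problem*. Oxford University Press, 2005.
16. F. Seipp. *On Adjacency, Cardinality, and Partial Dominance in Discrete Multiple Objective Optimization*. Dissertation, TU Kaiserslautern, 2013.
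17. N. Tavassoli Kejani, A. M. Sutton, F. Neumann. Evolutionary algorithms and multi-objective minimum spanning trees with limited distinct weight values. arXiv:2606.17731.
18. S. Verel, A. Liefooghe, L. Jourdan, C. Dhaenens. Analyzing the effect of objective correlation on the efficient set of MNK-landscapes. arXiv:1207.4631.
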